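# On the Attainable Accuracy of Sparse Jacobian Estimates from Inaccurate Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a sparse Jacobian can be estimated from $N$ inaccurate evaluations of the residual vector. Suppose that the longest row has $\rho\ge2$ nonzeros, that the derivatives of orders $2$ through $p$ have norm at most one, and that the errors are independent and Gaussian with standard deviation $\sigma$. For $N>\rho$ and $\sigma\rho\le\sqrt N$, the least Euclidean error per row that any method can ensure with probability $3/4$ is of order

$$\left(\sigma\rho/\sqrt N\right)^{k/(k+1)},\qquad k=\min\{\lfloor N/\rho\rfloor,\ p-1\}.$$

This holds for every sparsity pattern and covers adaptive and randomized methods. The upper and lower bounds agree within a factor independent of all dimensions when $N/\rho$ stays away from the integers $1,\dots,p-1$, and within a power of $\rho$ otherwise. The exponent of $\sigma$ is the same for bounded errors. The upper bound uses fully overlapping perturbations, and for large $\rho$, away from the same integers, groups of structurally orthogonal columns cannot attain it.

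## 1. Introduction

Our aim is to find the best accuracy that a given number of inaccurate residual evaluations can provide for a sparse Jacobian. Curtis, Powell, and Reid (1974) and Coleman and Moré (1983) partition the columns into $g$ structurally orthogonal groups and use $g+1$ evaluations. Errors of size $\sigma$ in the residuals then cause errors of size $\sigma^{1/2}$ in the derivatives. Dennis and Steihaug (1985) observed that the groups may overlap, so that a column can receive several different perturbations at no extra cost. They proposed using the additional values heuristically, both to improve the estimate and to judge its accuracy. We ask how much improvement can be obtained in this way, or in any other.

The answer depends on the largest number $\rho$ of nonzeros in a row, and not on $g$. For sufficiently smooth residuals, $\rho+1$ evaluations give an error of order $\sigma^{1/2}$, and $2\rho-1$ evaluations give no better exponent, however they are placed and combined. The exponent becomes $2/3$ at $2\rho$ evaluations, $3/4$ at $3\rho$, and so on until the smoothness is exhausted. Away from these thresholds we also find the dependence on $\rho$. For example, central differences along the axes leave a worst-case Euclidean error of order $\rho^{1/2}\sigma^{2/3}$ in a row, while the optimum with $5\rho/2$ evaluations is $\rho^{1/3}\sigma^{2/3}$.

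The main contribution is the lower bound. From any difference formula we build a block Toeplitz matrix whose rank is limited by the number of evaluation points. If the formula had both a small truncation error and a small sensitivity to noise, this matrix would be close to an identity of larger order. The construction requires us to multiply and divide by a linear function of the point. We use a matrix-valued linear function whose square is $\|x\|^2I$, and this makes the constants independent of the dimension.

Earlier work treats the count of evaluations and the noise largely separately. Newsam and Ramsdell (1983) showed that $\rho$ exact directional derivatives determine the Jacobian. Hossain and Steihaug (2003), Amsel et al. (2024), and Musco and Ramesh (2026) also count exact matrix-vector products. Moré and Wild (2012), Shi et al. (2021), Berahas et al. (2022), and Lengyel et al. (2023) analyze or tune particular families of formulas in the presence of noise.

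The minimax results of Lam, Li, and Zhang (2020) for gradients, and of Polyak and Tsybakov (1990) and Zhang et al. (2026) for optimization, give rates governed by smoothness. That corresponds to our last step, $k=p-1$, where our lower bound uses a standard argument. We know of no earlier matching lower bound for the lower steps, where the number of evaluations governs the exponent.

Our algorithm is assembled from known parts. These are the higher-order differences of Fabian (1967), the simultaneous perturbations of Spall (1992), and the row-by-row least-squares recovery from Gaussian directions of Amsel et al. (2024). Its analysis uses the Poincaré inequality in the manner of Akhavan et al. (2024).

Some limits should be stated. The noise level and the derivative bounds are taken as known. The error is measured in the worst row, and we do not claim that shorter rows receive their own best accuracy at the same time. For deterministic methods we determine the exponent of $\sigma$ but not the dependence on $\rho$. We report no experiments.

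Section 2 gives the algorithm and its error bound. Section 3 proves the lower bound and the main result, Theorem 3.4. Section 4 applies the theory to structurally orthogonal groups and to the estimation of the error.

## 2. The Algorithm for Estimating the Jacobian

Let $F:\mathbf R^n\to\mathbf R^m$. We place the point of interest at the origin and write $J_i=\nabla F_i(0)$. The symbol $\|\cdot\|$ denotes the $l_2$ norm and the norms that it induces on matrices and multilinear forms. We fix an integer $p\ge2$, and $C$ and $c$ denote positive constants that depend only on $p$. We assume that:

A.1. $F_i$ depends only on the variables in a known set $S_i$, and $\rho=\max_i|S_i|\ge2$;

A.2. $F_i$ is $p$ times continuously differentiable, and $\|D^jF_i(x)\|\le1$ for all $x$ and $2\le j\le p$;

A.3. The $l$th evaluation returns $\tilde F(x_l)=F(x_l)+e_l$, where all components of all the $e_l$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$.

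A derivative bound other than one is handled by scaling $F$. For rounding and similar errors, we will also consider the alternative:

A.3′. The components of $e_l$ are arbitrary numbers in $[-\sigma,\sigma]$.

A *method* makes $N$ evaluations and returns estimates $\hat J_1,\dots,\hat J_m$. Each point and each estimate may be any measurable function of the preceding data and of a random seed. Let $\mathcal E(N,\sigma)$ be the infimum of those $\delta$ for which some method satisfies

$$\Pr\{\|\hat J_i-J_i\|>\delta\}\le1/4$$

under A.3, for each $i$ and every $F$ satisfying A.1 and A.2.

We begin with a formula in one variable that has order $k$ and uses only $k$ points. For $k\ge2$, choose distinct nonzero nodes with $\sum_{r=1}^k1/t_r=0$. For instance, let $t_r=r$ for $r<k$ and solve for $t_k$. Let $\omega_r$ be the derivative at zero of the $r$th Lagrange polynomial.

A polynomial of degree at most $k$ differs from its interpolant by a multiple of $\prod_r(t-t_r)$, and by our choice of nodes this product has derivative zero at the origin. Hence

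$$\sum_r\omega_rt_r=1,\qquad \sum_r\omega_rt_r^j=0\quad(2\le j\le k),\tag{2.1}$$

and also $\sum_r\omega_r=0$. For $k=1$ we take $t_1=\omega_1=1$, so that (2.1) still holds.

Now let $1\le k\le p-1$, $N\ge k\rho$, and $N>\rho$. Define

$$a=\frac{\sigma\rho}{\sqrt N},\qquad \gamma=\frac{N}{N-k\rho+1}.\tag{2.2}$$

In the following algorithm every column belongs to every group.

> Set $q=\lfloor N/k\rfloor$, $R=a^{1/(k+1)}$, $h=R/\sqrt\rho$.
>
> FOR $l=1$ STEP 1 UNTIL $q$ DO
>
> $\qquad$ Draw an independent standard Gaussian vector $v_l\in\mathbf R^n$;
>
> $\qquad$ Set $D_l=h^{-1}\sum_{r=1}^k\omega_r\tilde F(t_rhv_l)$.
>
> FOR $i=1$ STEP 1 UNTIL $m$ DO
>
> $\qquad$ Minimize $\sum_l(D_{li}-\mu-u^Tv_l)^2$ over $\mu\in\mathbf R$ and $u$ supported on $S_i$, fixing $\mu=0$ if $q=\rho$;
>
> $\qquad$ Set $\hat J_i=u$.

The intercept $\mu$ removes the mean of the truncation error, which can be much larger than its fluctuation. When $k=1$, it also takes the place of an evaluation at the origin.

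**Theorem 2.1:** Assume A.1–A.3, and let $k$ and $N$ be as above. For each $i$ and each $t\ge1$,

$$\Pr\left\{\|\hat J_i-J_i\|>Ct^{5/4}\gamma^{3/2}a^{k/(k+1)}\right\}\le2/t.\tag{2.3}$$

If $q\ge\rho+5$, then also

$$\mathbf E\,\|\hat J_i-J_i\|^2\le C\gamma^2a^{2k/(k+1)}.\tag{2.4}$$

Both statements hold under A.3′ if $a$ is replaced by $\sigma\sqrt\rho$ in the algorithm and in the bounds.

**Proof:** We will bound the error by the product of the norm of a pseudoinverse and the size of the data error, and estimate each factor. Write $f=F_i$ and keep only the coordinates in $S_i$. The truncation error in the direction $v$ is

$$\eta(v)=h^{-1}\sum_r\omega_rf(t_rhv)-J_i^Tv,$$

and its gradient is $\sum_r\omega_rt_r\nabla f(t_rhv)-J_i$. Expand $\nabla f$ about the origin through degree $k-1$. By (2.1) the polynomial terms cancel, and A.2 bounds the remainders. Thus

$$\|\nabla\eta(v)\|\le C(h\|v\|)^k.\tag{2.5}$$

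For a standard Gaussian $v$ with at most $\rho$ components, this gives $\mathbf E\|\nabla\eta\|^4\le CR^{4k}$.

Let $\varphi=\eta-\mathbf E\eta$. The Gaussian Poincaré inequality states that $\operatorname{Var}\phi\le\mathbf E\|\nabla\phi\|^2$. Applying it to $\varphi^2$ and to $\varphi$, we obtain

$$\mathbf E\varphi^4=\operatorname{Var}(\varphi^2)+(\mathbf E\varphi^2)^2\le4\left(\mathbf E\varphi^4\;\mathbf E\|\nabla\eta\|^4\right)^{1/2}+\mathbf E\|\nabla\eta\|^4 .$$

All these moments are finite by (2.5), so

$$\mathbf E\varphi^4\le CR^{4k}.\tag{2.6}$$

Let $V$ have rows $v_l^T$. The data for row $i$ form the vector $VJ_i+\boldsymbol\eta+\zeta$, where $\boldsymbol\eta=(\eta(v_l))_l$. The noise $\zeta$ is independent of $V$ and has independent centered Gaussian components with a common variance at most $C\sigma^2/h^2$.

If $q>\rho$, set $Q=q-1$ and let $B$ be a fixed $Q\times q$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. If $q=\rho$, set $Q=q$ and $B=I$. In either case $BV$ has independent standard Gaussian entries, and so it has full column rank almost surely. Therefore

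$$\hat J_i-J_i=(BV)^+B(\boldsymbol\eta+\zeta).\tag{2.7}$$

It follows that $\|\hat J_i-J_i\|\le ZX$, where

$$Z=\|(BV)^+\|,\qquad X=\|B\boldsymbol\eta\|+\|\Pi B\zeta\|,$$

and $\Pi$ is the orthogonal projection onto the range of $BV$.

Since $\Pi$ has rank at most $\rho$ and $N\le2kq$,

$$(\mathbf E\|\Pi B\zeta\|^4)^{1/4}\le C\sqrt\rho\,\sigma/h\le C\sqrt q\,a/R=C\sqrt q\,R^k.$$

If $q>\rho$, then $B$ annihilates constant vectors, and (2.6) gives

$$(\mathbf EX^4)^{1/4}\le C\sqrt q\,R^k.\tag{2.8}$$

If $q=\rho$, then $k\ge2$, so $\eta(0)=0$, and (2.5) gives $|\eta(v)|\le Ch^k\|v\|^{k+1}$. Hence (2.8) holds with an extra factor $\sqrt\rho$. In this case $N-k\rho+1\le k$, so $\rho\le\gamma$.

To bound $Z$, we quote a result of Chen and Dongarra (2005), slightly weakened from the form in Halko, Martinsson, and Tropp (2011, Proposition A.3).

**Lemma 2.2.** If $G$ is a $Q\times\rho$ standard Gaussian matrix and $Q\ge\rho\ge2$, then for $t>0$,

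$$\Pr\left\{\|G^+\|\ge\frac{3t\sqrt Q}{Q-\rho+1}\right\}\le t^{-(Q-\rho+1)}.$$

The lemma also applies when $|S_i|<\rho$, since appending columns cannot increase the least singular value. If $q>\rho$, then $N-k\rho+1\le k(q-\rho+1)\le2k(q-\rho)$. So in both cases $q/(Q-\rho+1)\le2\gamma$, and

$$\Pr\{Z\ge6t\gamma/\sqrt q\}\le t^{-(Q-\rho+1)}.$$

Together with Markov's inequality for $X^4$, this proves (2.3). If $q\ge\rho+5$, the same tail bound gives $\mathbf EZ^4\le5(6\gamma/\sqrt q)^4$, and (2.4) follows from (2.8) and the Cauchy-Schwarz inequality.

Under A.3′, the only change is that we use $\|\zeta\|\le C\sqrt q\,\sigma\sqrt\rho/R$ to bound the second term of $X$. ∎

## 3. The Lower Bound for All Methods

It helps to look first at exact formulas. Suppose that the values at $N$ nonzero points of $\mathbf R^d$ determine the gradient at zero of every polynomial of degree at most $k+1$ that vanishes there. Choose a linear function $\lambda$ that is nonzero at all the points.

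If $N<(k+1)d$, there are vectors $w_j$, not all zero, such that $\sum_{j=0}^k\lambda(y)^j\,w_j^Ty$ vanishes at the points. Dividing by the lowest power of $\lambda$ that occurs, we get a polynomial that vanishes at the points and has a nonzero gradient at zero. This is a contradiction, so $N\ge(k+1)d$. Related arguments with a general linear form are used to compute Waring ranks; see Carlini, Catalisano, and Geramita (2012) and Carlini et al. (2018).

This count does not settle our problem. A good method need not be exact, and its points may cluster or lie on many scales that vary with $\sigma$. Division by a scalar $\lambda$ also loses powers of $d$. The next lemma deals with both difficulties.

For $0\le j\le k$, define a random homogeneous polynomial of degree $j+1$ on $\mathbf R^d$ by

$$P_j(y)=\begin{cases}\|y\|^j\,w_j^Ty,& j\text{ even},\\ \|y\|^{j-1}\,y^TW_jy,& j\text{ odd}.\end{cases}$$

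Here all entries of the vectors $w_j$ and of the $d\times d$ matrices $W_j$ are independent standard Gaussian variables. Let $\xi_1,\dots,\xi_N$ be further independent standard Gaussian variables.

**Lemma 3.1.** Let $d,k\ge1$ and $N<(k+1)d$. For any fixed $y_1,\dots,y_N$ and $c_1,\dots,c_N$ in $\mathbf R^d$,

$$\Delta\equiv\mathbf E\,\Big\|\sum_{l=1}^Nc_l\Big(\sum_{j=0}^kP_j(y_l)+\xi_l\Big)-w_0\Big\|^2\ \ge\ \frac{((k+1)d-N)^2}{4(k+1)^5\,d}.$$

**Proof:** Let $\nu=2^d$, and define the Jordan-Wigner matrices

$$\Gamma_\alpha=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(\alpha-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-\alpha)},\qquad \alpha=1,\dots,d.$$

These are real symmetric matrices of order $\nu$. Each has square $I$, and distinct ones anticommute. Hence the linear function $\Gamma(y)=\sum_\alpha y^{(\alpha)}\Gamma_\alpha$ satisfies

$$\Gamma(y)^2=\|y\|^2I,\qquad \operatorname{tr}\,\Gamma(y)\Gamma(z)=\nu\,y^Tz.\tag{3.1}$$

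For integers $j$, set

$$T_{l,j}=(c_ly_l^T)\otimes\Gamma(y_l)^j,$$

where negative $j$ will be used only when $\|y_l\|\ge1$. Write $\|\cdot\|_*$ for the sum of the singular values. By (3.1),

$$\|T_{l,j}\|_*=\nu\,\|c_l\|\,\|y_l\|^{j+1}.\tag{3.2}$$

We first express $\Delta$ in terms of these matrices. For $0\le j\le k$,

$$\mathbf E\,P_j(y)P_j(z)=\nu^{-1}(y^Tz)\operatorname{tr}\left(\Gamma(y)^j\Gamma(z)^j\right).$$

Indeed, both sides equal $\|y\|^j\|z\|^jy^Tz$ for even $j$, and $\|y\|^{j-1}\|z\|^{j-1}(y^Tz)^2$ for odd $j$. Put $U_0=\sum_lT_{l,0}-I$, and $U_j=\sum_lT_{l,j}$ for $1\le j\le k$. By independence,

$$\Delta=\nu^{-1}\sum_{j=0}^k\|U_j\|_F^2+\sum_l\|c_l\|^2.$$

Since $U_j$ has order $d\nu$, the Cauchy-Schwarz inequality gives

$$\|U_j\|_*\le\nu\sqrt{d\Delta},\qquad \sum_l\|c_l\|\le\sqrt{N\Delta}.\tag{3.3}$$

Now let $M$ be the matrix of order $(k+1)d\nu$ with blocks

$$M_{rs}=\sum_{l:\ \|y_l\|\ge1}T_{l,s-r},\qquad 0\le r,s\le k.$$

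We have

$$T_{l,s-r}=\left(c_l\otimes\Gamma(y_l)^{-r}\right)\left(y_l^T\otimes\Gamma(y_l)^s\right).$$

So the contribution of each point to $M$ is the product of a matrix with $\nu$ columns and a matrix with $\nu$ rows, and $M$ has rank at most $N\nu$. Since $M-I$ is an isometry on the null space of $M$,

$$\|M-I\|_*\ge((k+1)d-N)\,\nu.\tag{3.4}$$

On the other hand, the $(r,s)$ block of $M-I$ is

$$U_{s-r}-\sum_{\|y_l\|<1}T_{l,s-r}\quad\text{if }s\ge r,\qquad\qquad \sum_{\|y_l\|\ge1}T_{l,s-r}\quad\text{if }s<r.$$

In the first sum the exponent in (3.2) is positive and $\|y_l\|<1$. In the second it is nonpositive and $\|y_l\|\ge1$. Thus every term in either sum satisfies $\|T_{l,s-r}\|_*\le\nu\|c_l\|$. Adding over the $(k+1)^2$ blocks and using (3.3), we find

$$\|M-I\|_*\le(k+1)^2\,\nu\left(\sqrt{d\Delta}+\sqrt{N\Delta}\right)\le2(k+1)^{5/2}\,\nu\sqrt{d\Delta}.$$

Comparison with (3.4) completes the proof. ∎

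A standard Bayesian argument takes us from fixed linear formulas to arbitrary methods.

**Lemma 3.2.** Let $F_i=f$ depend linearly on a finite standard Gaussian vector, let the other residuals be zero, and let the errors in row $i$ be as in A.3. Let the errors in the other rows be zero or as in A.3. Suppose that, for every fixed list of $N$ points that a method can produce, each linear estimate of $\nabla f(0)$ from the inaccurate values has mean square error at least $\tau^2>0$. Then

$$\Pr\{\|\hat J_i-\nabla f(0)\|>\tau/8\}\ge3/4,$$

where the probability includes the choice of $f$.

**Proof:** Condition on the seed and on the errors in the other rows. Each point is then a function of the earlier values in row $i$. The likelihood of observed values $z_1,\dots,z_N$ is therefore proportional to

$$\prod_l\exp\left(-(z_l-f(x_l))^2/2\sigma^2\right),$$

just as if the points had been fixed in advance.

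So the conditional law of $\nabla f(0)$ is Gaussian, with the covariance $\Sigma$ that belongs to those fixed points. For fixed points the conditional mean is a linear estimate, and hence $T=\operatorname{tr}\Sigma\ge\tau^2$.

If $G$ has this conditional law, then for any vector $z$,

$$\mathbf E\exp(-32\|G-z\|^2/T)\le\det(I+64\Sigma/T)^{-1/2}\le65^{-1/2}.$$

Markov's inequality gives $\Pr\{\|G-z\|^2\le T/64\}\le\exp(1/2)/8<1/4$. Take $z=\hat J_i$ and average over the data. ∎

For a row with $d$ nonzeros and for $N\ge d$, define

$$k=\min\{\lfloor N/d\rfloor,\,p-1\},\qquad a=\frac{\sigma d}{\sqrt N},\qquad \theta=\begin{cases}k+1-N/d,&k<p-1,\\1,&k=p-1.\end{cases}\tag{3.5}$$

**Theorem 3.3:** Assume A.3. Let $|S_i|=d\ge1$, $N\ge d$, and $a\le1$. For every method there is an $F$ satisfying A.1 and A.2 for which

$$\Pr\{\|\hat J_i-J_i\|>c\,\theta\,a^{k/(k+1)}\}>1/4.$$

This is true even if the method is given $F(0)$ exactly and without charge.

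**Proof:** We will construct a random $f$ to which Lemma 3.2 applies. Fix an infinitely differentiable $\psi:\mathbf R\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. Set $h=a^{1/(k+1)}\le1$ and $b=\beta/\sqrt d$, where $\beta\le1$ will depend only on $p$. On the variables in $S_i$, define

$$f(x)=b\,\psi(\|x\|^2)\sum_{j=0}^kh^{k-j}P_j(x)\qquad\text{if }k<p-1,\tag{3.6a}$$

$$f(x)=b\,h^{k}\,\psi(\|x\|^2/h^2)\,w_0^Tx\qquad\text{if }k=p-1.\tag{3.6b}$$

In both cases $f(0)=0$ and $\nabla f(0)=bh^kw_0$.

We first check A.2. On the unit ball, the first two derivatives of $\|x\|^2$ have norm at most $2$, and the higher ones vanish. On the same ball, $w^Tx$ and $x^TWx$ and all their derivatives are bounded by $\|w\|$ and $2\|W\|$ respectively. The chain and product rules give

$$\|D^rf(x)\|\le Cb\Big(\sum_{j\text{ even}}\|w_j\|+\sum_{j\text{ odd}}\|W_j\|\Big),\qquad 0\le r\le p.\tag{3.7}$$

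For (3.6b) we have used the fact that rescaling contributes the factor $h^{p-r}\le1$.

Now $\mathbf E\|w_j\|\le\sqrt d$ and $\mathbf E\|W_j\|\le2\sqrt d$; see Halko, Martinsson, and Tropp (2011, Proposition 10.1). By Markov's inequality, we can choose $\beta$ so that A.2 holds with probability at least $7/8$.

Next fix any points $x_l$ and put $y_l=x_l/h$. In the case (3.6a), the data divided by $bh^{k+1}$ are

$$\psi(\|x_l\|^2)\sum_{j=0}^kP_j(y_l)+\frac{\sigma}{bh^{k+1}}\,\xi_l,\qquad\text{where}\quad \frac{\sigma}{bh^{k+1}}=\frac1\beta\sqrt{\frac Nd}\ge1.$$

Consider a linear estimate of $w_0$ with weights $c_l'$, and set $c_l=\psi(\|x_l\|^2)c_l'$. Its polynomial part is that of Lemma 3.1, and its noise variance is at least $\sum\|c_l\|^2$. Its mean square error is therefore at least $\Delta\ge c\theta^2d$.

In the case (3.6b), the inverse of the conditional covariance of $w_0$ is

$$I+\sigma^{-2}b^2h^{2k+2}\sum_l\psi(\|y_l\|^2)^2\,y_ly_l^T.\tag{3.8}$$

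Its trace is at most $d+Nb^2a^2/\sigma^2=d+\beta^2d\le2d$. By the inequality between the arithmetic and harmonic means, the covariance has trace at least $d/2$. No linear estimate of $w_0$ has a smaller mean square error.

Thus Lemma 3.2 applies in both cases, with $\tau\ge c\,bh^k\theta\sqrt d=c\beta\theta a^{k/(k+1)}$. With probability at least $3/4-1/8$, the function satisfies A.2 and the error exceeds $\tau/8$. Some fixed $f$ therefore has the stated property. ∎

We can now state the main result.

**Theorem 3.4:** Assume A.1–A.3 and $N>\rho$. Let $k$, $a$, and $\theta$ be given by (3.5) with $d=\rho$, let $\gamma$ be given by (2.2), and suppose that $a\le1$. Then

$$c\,\theta\,a^{k/(k+1)}\ \le\ \mathcal E(N,\sigma)\ \le\ C\gamma^{3/2}a^{k/(k+1)}.\tag{3.9}$$

Moreover, let $0<\varepsilon\le1$. With a suitable order and $\lceil(1+\varepsilon)N\rceil$ evaluations, the algorithm of Section 2 has error at most $C\varepsilon^{-5/2}\mathcal E(N,\sigma)$ in any given row with probability at least $3/4$.

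**Proof:** For (3.9), apply Theorem 3.3 to a longest row and Theorem 2.1 with $t=8$.

Let $N'=\lceil(1+\varepsilon)N\rceil$. If $\theta\ge\varepsilon/2$, use order $k$. The new value of $\gamma$ is at most $N'/(N'-N)\le2/\varepsilon$, and $a$ does not increase, so the claim follows from (2.3) and (3.9).

Otherwise $k<p-1$, and we put $N_1=(k+1)\rho$. Then $N>(1-\varepsilon/4)N_1$, so $N'\ge(1+\varepsilon/2)N_1$. Use order $k+1$, for which the new $\gamma$ is at most $3/\varepsilon$. At $N_1$ we have $\theta=1$, and so

$$\mathcal E(N,\sigma)\ge\mathcal E(N_1,\sigma)\ge c\left(\sigma\rho/\sqrt{N'}\right)^{(k+1)/(k+2)}.$$

The claim again follows from (2.3). ∎

Notice that $1/\theta\le\rho$ and $\gamma\le k\rho$, so (3.9) gives the exact exponent of $\sigma$ for every $N>\rho$. If $N/\rho$ is at distance at least $\varepsilon\in(0,1]$ from $1,\dots,p-1$, then $1/\theta\le1/\varepsilon$ and $\gamma\le1+p/\varepsilon$. The two bounds then agree independently of $\rho$, $m$, and $n$.

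**Corollary 3.5:** Replace A.3 by A.3′ in Theorem 3.4, and let $\mathcal E'$ be the corresponding optimal error. Then

$$c\,\theta\left(\frac{a}{\sqrt{\log 16N}}\right)^{k/(k+1)}\le\ \mathcal E'\ \le\ C\gamma^{3/2}(\sigma\sqrt\rho)^{k/(k+1)}.$$

For a fixed pattern and fixed $N$, a deterministic method has error $O(\sigma^{k/(k+1)})$ in all rows at once.

**Proof:** The upper bound is in Theorem 2.1.

For the lower bound, repeat the proof of Theorem 3.3 with Gaussian errors of standard deviation $\sigma/\sqrt{2\log16N}$ in a longest row and no errors elsewhere. These errors satisfy A.3′ with probability at least $7/8$. With probability at least $3/4-1/8-1/8$, both A.2 and A.3′ hold and the estimate has an error of the stated size. So some fixed function and some fixed admissible errors make the method fail with probability greater than $1/4$.

For the last assertion, fix any directions for which all the matrices $BV$ in (2.7) have full column rank. By (2.5) and (2.7), the error is $O(h^k+\sigma/h)$. Take $h=\sigma^{1/(k+1)}$. ∎

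## 4. Consequences for Column Grouping

In this section we return to the two uses of overlap proposed by Dennis and Steihaug, beginning with the improvement of the estimate.

### 4.1. Structurally Orthogonal Groups

A perturbation of a structurally orthogonal group changes at most one variable of each residual. This property alone limits the accuracy, whatever the overlaps and the step lengths.

**Theorem 4.1:** Under the assumptions of Theorem 3.4, let $|S_i|=\rho$. Suppose that every point used by a method has at most one nonzero coordinate in $S_i$. Then for some $F$ satisfying A.1 and A.2, with probability greater than $1/4$,

$$\|\hat J_i-J_i\|>c\sqrt\theta\left(\frac{\rho}{\log\rho}\right)^{1/(2k+2)}a^{k/(k+1)}.$$

**Proof:** Put $L=\log\rho$, $b=\beta/\sqrt L$, and $h^{k+1}=a\sqrt{L/\rho}\le1$. Let $f(x)=\sum_{\alpha\in S_i}f_\alpha(x^{(\alpha)})$, where the $f_\alpha$ are independent copies of (3.6) in one variable with these values of $b$ and $h$.

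For $r\ge2$ the form $D^rf$ is diagonal, so its norm is at most $\max_\alpha|f_\alpha^{(r)}|$. The largest modulus among the at most $p\rho$ Gaussian coefficients has mean at most $C\sqrt L$. By (3.7), a small $\beta$ ensures A.2 with probability at least $7/8$. As before, $bh^{k+1}=\beta\sigma\sqrt{\rho/N}\le\sigma$.

Each evaluation involves at most one $f_\alpha$, so these functions are conditionally independent given the data. Let $w_0\in\mathbf R^\rho$ collect their standardized linear coefficients.

If $k<p-1$, at least $\rho-N/(k+1)=\theta\rho/(k+1)$ of the variables are perturbed at most $k$ times. By Lemma 3.1 with $d=1$, each corresponding component of $w_0$ has conditional variance at least $c$. If $k=p-1$, the inverse of the conditional covariance of $w_0$ is (3.8), and its trace is at most $2\rho$.

In both cases Lemma 3.2 applies with $\tau=c\,bh^k\sqrt{\theta\rho}$. Substituting for $b$ and $h$, and concluding as in Theorem 3.3, gives the result. ∎

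Table 1 compares the bounds midway between the thresholds, for even $\rho$, $p\ge4$, and $\sigma\sqrt\rho\le1$. Factors depending only on $p$ are omitted.

| $N$ | Optimal error | Lower bound for structurally orthogonal groups |
|---|---|---|
| $3\rho/2$ | $\rho^{1/4}\sigma^{1/2}$ | $\rho^{1/2}\sigma^{1/2}(\log\rho)^{-1/4}$ |
| $5\rho/2$ | $\rho^{1/3}\sigma^{2/3}$ | $\rho^{1/2}\sigma^{2/3}(\log\rho)^{-1/6}$ |
| $7\rho/2$ | $\rho^{3/8}\sigma^{3/4}$ | $\rho^{1/2}\sigma^{3/4}(\log\rho)^{-1/8}$ |

Table 1: Error in a longest row

### 4.2. A Survey Pattern

For short rows, the larger loss is in the exponent. Suppose that a column belongs to $\kappa\le p-1$ fixed groups, each evaluated once. Apply Theorem 3.3 with $d=1$ and $N=\kappa$ to a residual that depends only on that variable. We find that its derivative cannot be obtained to better than order $\sigma^{\kappa/(\kappa+1)}$.

For their Problem 3, Dennis and Steihaug list six expanded groups with 148 memberships among 104 columns. At least 60 columns thus belong to a single group, and their exponent remains $1/2$.

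That problem has 662 nonzeros in 331 rows. For any pattern with two nonzeros in each row and $p\ge4$, the same budget of seven evaluations gives exponent $3/4$ by the algorithm of Section 2. No method does better with fewer than eight.

### 4.3. Estimating the Error

Passing from order $k\ge2$ to order $k+1$ costs $\rho$ evaluations. The size of the error can be measured more cheaply, by random probes of the kind used by Kenney and Laub (1994).

Let $\kappa\le p-1$ be positive and even. Run the first loop of Section 2 for $t$ new directions $v_l$, using the nodes $\pm1,\dots,\pm\kappa/2$ and $R=(\sigma\sqrt\rho)^{1/(\kappa+1)}$. For any estimate $\hat J_i$ obtained earlier, define

$$s_i^2=t^{-1}\sum_{l=1}^t(\hat J_i^Tv_l-D_{li})^2.$$

**Proposition 4.2:** Assume A.1, A.2, and either A.3 or A.3′. For each $i$ there is a variable $\chi_i\ge0$ such that $t\chi_i^2$ has the chi-square distribution with $t$ degrees of freedom and

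$$\left(\mathbf E\left(s_i-\chi_i\|\hat J_i-J_i\|\right)^2\right)^{1/2}\le C(\sigma\sqrt\rho)^{\kappa/(\kappa+1)}.$$

**Proof:** The nodes are symmetric and opposite nodes have opposite weights. So $\eta$ is odd and has mean zero. By (2.6),

$$\mathbf E(D_{li}-J_i^Tv_l)^2\le C(R^{2\kappa}+\sigma^2\rho/R^2)=2CR^{2\kappa}.$$

Given $\hat J_i$, the numbers $(\hat J_i-J_i)^Tv_l$ are independent centered Gaussian variables with variance $\|\hat J_i-J_i\|^2$. Write their root mean square as $\chi_i\|\hat J_i-J_i\|$, and apply the triangle inequality in $\mathbf R^t$. ∎

The same $t\kappa$ evaluations serve all the rows, and their number does not depend on $\rho$, $m$, or $n$. When the smoothness allows $\kappa>k$ and $N$ is fixed, the discrepancy becomes negligible beside the optimal error as $\sigma\to0$.
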